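# Bayes optimal prediction for NDCG@k under limited label independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In extreme multi-label classification, labels are usually ranked by their marginal probabilities. Jasinska and Dembczyński proved that this is Bayes optimal for NDCG@k when all labels are conditionally independent, and asked how much is lost otherwise. We assume only that every $d$ labels are independent and bound the worst-case loss from both sides, uniformly in the number of labels. There is a sharp transition at $d=3k$. Below it, the regret has order $1/(dk)$ and, for $d\ge3$, the relative regret has order $1/(d\sqrt k)$, up to additive terms $e^{-\Theta(d)}$. Above it, both are $e^{-\Theta(d)}$. Their suprema over $k$ are $\Theta(d^{-2})$ and $\Theta(d^{-3/2})$. No rule based on marginal probabilities improves these rates. We also treat pairwise independent and arbitrary labels.

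## 1 Problem statement

An instance $\boldsymbol x$ has a random label vector $\boldsymbol y\in\{0,1\}^m$, and a classifier returns a ranking $\sigma$ of $k\le m$ distinct labels. We study the conditional risk, so we fix $\boldsymbol x$ and write $P$ for the distribution of $\boldsymbol y$ given $\boldsymbol x$. All upper bounds can then be averaged over $\boldsymbol x$. Put
$$\eta_j=P(y_j=1),\qquad S=\sum_j y_j,\qquad \mu=\sum_j\eta_j ,$$
and let $Q$ be the product distribution with marginals $\eta_j$. We assume $\mu>0$.

The labels are *$d$-wise independent* if every set of at most $d$ of them is independent. Equivalently, every polynomial in $\boldsymbol y$ of degree at most $d$ has the same expectation under $P$ and $Q$. For $d=1$ this is no restriction. Independent labels satisfy it for every $d$.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $k$, $d$, $m$ or $P$.

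## 2 Performance measures

Let $w_r=1/\log_2(r+1)$ and $W_s=\sum_{r\le s}w_r$. Put $f(s)=1/W_{\min(s,k)}$ for $s\ge1$, and $f(0)=1$. Then
$$DCG@k(\boldsymbol y,\sigma)=\sum_{r=1}^k w_r\,y_{\sigma(r)},\qquad NDCG@k(\boldsymbol y,\sigma)=f(S)\,DCG@k(\boldsymbol y,\sigma).$$
We denote the expected NDCG@k by $U_P(\sigma)$ and its maximum by $U_P^*$.

We will need $f$ at real arguments. Since $1/\ln(1+r)=\int_0^\infty(1+r)^{-a}da$, the Gamma integral gives $w_r=\int_0^\infty e^{-rt}d\nu(t)$ for a positive measure $\nu$. Therefore
$$W(z)=\int_0^\infty\frac{1-e^{-zt}}{e^t-1}\,d\nu(t)$$
interpolates $W_s$. It is analytic for $\operatorname{Re}z>0$, where $\operatorname{Re}W(z)\ge W(\operatorname{Re}z)$. On $[0,\infty)$ it is increasing and concave, with $W(0)=0$. Hence $f(s)=1/W(\min(s,k))$ is nonincreasing and convex on $[1,\infty)$, and
$$1/s\le f(s)\le \max\{1,t/s\}\,f(t)\qquad(s,t\ge1).\tag{1}$$
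With $\kappa_j=f(j-1)-2f(j)+f(j+1)\ge0$ for $j\ge2$, we have for integers $s\ge1$
$$f(s)=f(k)+\sum_{j=2}^k\kappa_j(j-s)_+,\qquad \sum_{j>s}\kappa_j=f(s)-f(s+1).\tag{2}$$
Finally, splitting the sum at $r=\sqrt s$ shows that
$$s\,w_s^p\le\sum_{r\le s}w_r^p\le Cs\,w_s^p\qquad(p=1,2,4).\tag{3}$$

## 3 Bayes optimal predictions

Let $\Delta_j=\mathbb E_P[y_jf(S)]$, so that $U_P(\sigma)=\sum_r w_r\Delta_{\sigma(r)}$. Let $\boldsymbol h^*_{D@k}$ and $\boldsymbol h^*_{N@k}$ list the top $k$ labels in decreasing order of $\eta_j$ and $\Delta_j$, respectively. We first recall the result of Jasinska and Dembczyński [5].

**Theorem 1** ([5]). *The ranking $\boldsymbol h^*_{N@k}$ is optimal for NDCG@k. If the labels are independent, or if $k=1$, so is $\boldsymbol h^*_{D@k}$.*

Their argument for independent labels amounts to the identity
$$\Delta^Q_i-\Delta^Q_j=(\eta_i-\eta_j)\,\mathbb E_Qf(1+S-y_i-y_j)\qquad(i\ne j),\tag{4}$$
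where $\Delta^Q_j=\mathbb E_Q[y_jf(S)]$.

The role of normalization in NDCG consistency was identified in [9]. An analogue of (4) is used for the pick-one-label heuristic in [11], and normalized and unnormalized reductions are compared in [7]. For the F-measure, the worst-case cost of wrongly assuming independence is studied in [10]. We know of no earlier bound for NDCG@k under limited independence.

## 4 Approximating $\boldsymbol h^*_{N@k}$ by $\boldsymbol h^*_{D@k}$

From now on $k\ge2$. Define the worst-case regret and the worst-case ratio
$$R(k,d)=\sup\big(U_P^*-U_P(\boldsymbol h^*_{D@k})\big),\qquad \rho(k,d)=\sup\frac{U_P^*}{U_P(\boldsymbol h^*_{D@k})}.$$
The suprema range over all $m\ge k$, all $d$-wise independent $P$, and all ways of breaking ties. A *marginal rule* is any map, possibly randomized, from $(\eta_1,\dots,\eta_m)$ to rankings.

### 4.1 Labels with limited independence

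The following is our main result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following properties.*

*(a) If $1\le d\le(3-\varepsilon)k$, then*
$$c\Big(\frac1{dk}+e^{-Cd}\Big)\le R(k,d)\le C\Big(\frac1{dk}+e^{-cd}\Big),$$
*and, provided $d\ge3$,*
$$c\Big(\frac1{d\sqrt k}+e^{-Cd}\Big)\le \rho(k,d)-1\le C\Big(\frac1{d\sqrt k}+e^{-cd}\Big).$$

*(b) If $d\ge(3+\varepsilon)k$, then both $R(k,d)$ and $\rho(k,d)-1$ lie between $ce^{-Cd}$ and $Ce^{-cd}$.*

*The upper bounds in (a) hold with absolute constants and without the condition $d\le(3-\varepsilon)k$. All lower bounds remain true when $\boldsymbol h^*_{D@k}$ is replaced by any marginal rule.*

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C. Letting $d\to\infty$ recovers Theorem 1 for independent labels. The polynomial terms come from the corner of $f$ at $s=k$, that is, from the truncation of the ideal DCG. We do not determine the constants in the exponents or the behavior inside the window $d=(3+o(1))k$.

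**Corollary 3.** *For $d\ge3$, $\ \sup_kR(k,d)=\Theta(d^{-2})$ and $\sup_k\rho(k,d)=1+\Theta(d^{-3/2})$.*

*Proof.* Take $\varepsilon=1/2$. For the upper bounds use (b) when $k\le d/4$, and the upper bounds in (a) otherwise. For the lower bounds take $k=d$. □

Thus independence of order $\Theta(\delta^{-1/2})$ is necessary and sufficient to guarantee regret at most $\delta$ at all cutoffs, however many labels there are.

Some of our tools come from the study of bounded independence. Comparing $P$ and $Q$ through approximating polynomials, and the associated duality, are standard [1, 2]. Orthogonal polynomials are used to bound point probabilities in [1]. Band-limited smoothing followed by Taylor's theorem is the FT-mollification method used in [3]. These works concern Boolean functions. For example, [1] bounds the error for majority by $O(d^{-1/2})$.

### 4.2 Pairwise and three-wise independent labels

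The condition $d\ge3$ in Theorem 2 cannot be dropped. Pairwise independence does not improve the worst-case ratio at all.

**Theorem 4.** *We have $\rho(k,1)=\rho(k,2)=W_k=\Theta(k/\log k)$, whereas $\rho(k,3)\le2$.*

*Proof.* Since $\eta_j/W_k\le\Delta_j\le\eta_j$, the ratio never exceeds $W_k$.

For the lower bound, fix an integer $L\ge2$, let $N$ be large, and put $\eta=k/N$. Take a group $B$ of $k$ independent labels with marginal $\eta$. In a second group $F$ of $N$ labels, make a uniformly random subset of size $Z$ positive, with $Z$ chosen as follows. Using extra randomness, choose an event $E$ of probability $(1-\eta)/(k(L-1))$ that contains the event that some label of $B$ is positive. This is possible for large $N$. Outside $E$, let $Z=k$. On $E$, independently let $Z=kL$ with probability $1/L$ and $Z=0$ otherwise.

Given the labels of $B$, the mean of $Z$ is always $k$. Also $\operatorname{Var}Z=N\eta(1-\eta)$. So all labels are pairwise independent with marginal $\eta$, and $\boldsymbol h^*_{D@k}$ may list only labels of $F$. We have $\Delta_j=\eta/W_k$ on $F$ and $\Delta_j\ge\eta(1-\eta)^{k-1}(1-1/L)$ on $B$. Let $N\to\infty$ and then $L\to\infty$.

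Now let $d=3$. Fix $j$ with $\eta_j>0$ and put $u=\mu-\eta_j$. Given $y_j=1$, the variable $S-1$ has mean $u$ and variance at most $u$. By (1), for $z\ge0$,
$$\frac{f(1+z)}{f(1+u)}\le1+\frac{(u-z)_+}{1+z}\le1+\frac{u(1+u-z)^2}{(1+u)^2}.$$
For $x=u-z>0$, the last step follows by multiplying $\frac1{1+z}\le\frac{1+x}{1+u}$ and $x\le\frac{u(1+x)}{1+u}$. Taking expectations, and using Jensen's inequality for the lower bound, we get $\theta_j\le\Delta_j\le2\theta_j$ with $\theta_j=\eta_jf(1+\mu-\eta_j)$. Since $\boldsymbol h^*_{D@k}$ sorts the $\theta_j$, the ratio is at most 2. □

### 4.3 General case

For arbitrary distributions, the case left open in [5], Theorem 4 gives the exact ratio. The regret is as follows.

**Theorem 5.** *$R(k,1)=1-\Theta(1/\log k)$.*

The proof is in Appendix D.

## A Upper bounds for all $d$

We prove the upper bounds of Theorem 2(a). The first step compares two counts with matching moments.

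**Lemma 6.** *Let $X,X'$ take finitely many nonnegative integer values and have equal moments up to an even order $n$. Suppose that $K\ge1$, $0\le v\le\mu$, and*
$$\mathbb Ee^{\lambda(X-\mu)}\le Ke^{Kv\lambda^2}\quad(|\lambda|\le10),\qquad \sqrt v\,\max_s\Pr(X=s)\le K.\tag{5}$$
*There are $n_0,c,C$, depending only on $K$, such that for $n\ge n_0$*
$$|\mathbb Ef(X)-\mathbb Ef(X')|\le Cf(1+\mu)\Big(e^{-cn}+\frac{[\![\,\mu/2<k<2\mu,\ n\le Ck\,]\!]}{n\sqrt k}\Big).$$

*Proof.* Write $\delta(g)=|\mathbb Eg(X)-\mathbb Eg(X')|$. For even $\ell\le n$, let $M_\ell=\mathbb E(X-\mu)^\ell=\mathbb E(X'-\mu)^\ell$. Since $\cosh x\ge x^\ell/\ell!$, we have $M_\ell\le K\ell!\,\lambda^{-\ell}e^{Kv\lambda^2}$ for $0<\lambda\le10$. The choice $\lambda=\sqrt{\ell/(K\mu)}$ gives
$$M_\ell\le K(e^2K\ell\mu)^{\ell/2}\qquad(2\le\ell\le\min(n,\mu)).\tag{6}$$
Put $T=e^{-1}\min\{10,\sqrt{n/(2Kv)}\}$. The choice $\lambda=eT$ gives $M_n\le Kn!\,T^{-n}e^{-n/2}$. By Taylor's theorem at $\mu$,
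$$\sup_{\mathbb R}|g^{(n)}|\le T^n\quad\Longrightarrow\quad\delta(g)\le2Ke^{-n/2}.\tag{7}$$

*Small variance: $v\le n/(200K)$.* Here $T=10/e>\pi$. Apply (7) to $e^{its}$ for $|t|\le\pi$. Fourier inversion gives $|\Pr(X=s)-\Pr(X'=s)|\le2Ke^{-n/2}$ for every $s$. By (1), $f(s)\le(2+|s-\mu|)f(1+\mu)$ for all integers $s\ge0$. So the values with $|s-\mu|\le n$ contribute at most $Cn^2e^{-n/2}f(1+\mu)$ to $\delta(f)$. The others contribute at most $2(n+2)n^{-n}M_nf(1+\mu)\le Cne^{-n/2}f(1+\mu)$. This proves the claim in this case.

*Large variance: $v>n/(200K)$.* Now $\mu\ge4$ if $n_0$ is large, and $T\sqrt v=e^{-1}\sqrt{n/(2K)}$. Let $\ell\ge2$ be the largest even integer not exceeding $n/(1600e^2K^2)$, and put $u(s)=2(s-\mu)/\mu$. Since $4e^2K\ell/\mu\le1/2$, (6) and (1) give
$$\mathbb Eu(X)^\ell\le K\,\frac{4e^2K\ell}{\mu}\,2^{1-\ell/2}\le Ce^{-cn}f(1+\mu),$$
and the same holds for $X'$. It therefore suffices to bound $\delta(g)$ for some $g$ with $|f-g|\le4u^\ell$ on the nonnegative integers.

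If $k\le\mu/2$, take the constant $g=f(k)$. Then $\delta(g)=0$.

If $k\ge2\mu$, note that $|1/W|\le1$ on the disc $|z-\mu|\le3\mu/4$. Hence $1/W=\sum_i a_iu^i$ there, with $|a_i|\le(2/3)^i$. Take $g=\sum_{i<\ell}a_iu^i$. For $|u|\le1$ we have $f=1/W$ and $|f-g|\le3u^\ell$. For $|u|>1$ we have $|f-g|\le1+3u^\ell$. Again $\delta(g)=0$.

It remains to treat $\mu/2<k<2\mu$, in which case $n\le400Kk$. Let $s_0=\lfloor\mu/2\rfloor$ and $g(s)=f(k)+\sum_{j>s_0}\kappa_j(j-s)_+$. By (1) and (2),
$$\sum_{j>s_0}\kappa_j\le\frac{f(s_0)}{s_0+1}\le\frac{Cf(1+\mu)}\mu .$$
Also $g=f$ at integers $s\ge s_0$, and $0\le g\le2$ on $[0,s_0]$, so $|f-g|\le2u^\ell$. Since $v\le\mu$ and the means of $X$ and $X'$ agree, it is enough to show that
$$\delta(|\cdot-j|)\le C\sqrt v/n\quad\text{for every }j.\tag{8}$$

Let $J$ be the probability density proportional to $(\sin(x/4)/x)^4$. Its Fourier transform is supported in $[-1,1]$, so $J$ and all its derivatives are bounded by $1/\pi$. Put $b(x)=1/(1+x^2)$, $A=|\cdot|*J$ and $B=b*J$. As $A''=2J$ and $\int b=\pi$, both $|A^{(n)}|$ and $|B^{(n)}|$ are at most 1. Moreover,
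$$0\le A(x)-|x|=2\int_{|x|}^\infty(t-|x|)J(t)\,dt\le Cb(x),\qquad cb\le B\le Cb.$$
The last bounds hold because $J$ has a finite second moment, and both $b(x-t)/b(x)$ and its reciprocal are at most $2(1+t^2)$. Applying (7) to $A(T(\cdot-j))$ and $B(T(\cdot-j))$, and then using (5), we get
$$T\,\delta(|\cdot-j|)\le Ce^{-n/2}+C\,\mathbb E\,b(T(X-j))\le Ce^{-n/2}+\frac{C(1+\pi/T)}{\sqrt v}\le\frac C{\sqrt n}.$$
Dividing by $T$ gives (8). □

**Lemma 7.** *Let $V$ be an affine function of $\boldsymbol y$ with $\mathbb E_QV^2=1$. The law of $S$ under the probability measure $V^2Q$ satisfies (5) with $v=\sum_j\eta_j(1-\eta_j)$ and an absolute constant $K$.*

*Proof.* Put $\xi_j=y_j-\eta_j$, $v_j=\mathbb E\xi_j^2$ and $\phi_j(z)=\mathbb Ee^{z\xi_j}$. Write $V=a_0+V_0$ with $V_0=\sum_j a_j\xi_j$. Then $\sum_j a_j^2v_j\le1$ and $V^2\le2+2V_0^2$, so it suffices to treat the weights $1$ and $V_0^2$. We have $\mathbb E_Qe^{z(S-\mu)}=\prod_l\phi_l$ and
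$$\mathbb E_Q[V_0^2e^{z(S-\mu)}]=\sum_ja_j^2\phi_j''\prod_{l\ne j}\phi_l+\sum_{i\ne j}a_ia_j\phi_i'\phi_j'\prod_{l\ne i,j}\phi_l .$$
For $|z|\le10$ we have $|\phi_j''|\le Cv_j$ and $|\phi_j'|\le C|z|v_j$. Also $(\sum_j|a_j|v_j)^2\le v$.

For real $z=\lambda$, the bound $\phi_l\le e^{C\lambda^2v_l}$ shows that both expectations are at most $C(1+\lambda^2v)e^{C\lambda^2v}$. This gives the first part of (5). For $z=it$ with $|t|\le\pi$, we have $|\phi_l|\le e^{-ct^2v_l}$, so both have modulus at most $C(1+t^2v)e^{-ct^2v}$. Fourier inversion gives the second part. □

*Proof of the upper bounds in Theorem 2(a).* For bounded $d$ they follow from $R\le1$ and Theorem 4. So let $d$ exceed a large absolute constant.

For $V$ as in Lemma 7, the laws of $S$ under $V^2P$ and $V^2Q$ have equal moments up to order $d-2$, so Lemma 6 applies. By homogeneity and the identity $4V=(V+1)^2-(V-1)^2$, every affine $V$ then satisfies
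$$|\mathbb E_P[Vf(S)]-\mathbb E_Q[Vf(S)]|\le\beta f(1+\mu)\sqrt{\mathbb EV^2},\tag{9}$$
where
$$\beta=C\Big(e^{-cd}+\frac{[\![\,\mu/2<k<2\mu,\ d\le Ck\,]\!]}{d\sqrt k}\Big)\le\frac12 .$$

*The ratio.* Let $\eta_j>0$. Conditioned on $y_j=1$, the labels are $(d-1)$-wise independent and $S$ has mean $\mu_j=\mu+1-\eta_j$. By Jensen's inequality, $\mathbb E_Q[f(S)\mid y_j=1]\ge f(1+\mu_j)$. So (9), applied to the conditional distributions with $V=1$, gives
$$|\Delta_j-\Delta_j^Q|\le\beta'\Delta_j^Q,\qquad\beta'=C\big(e^{-cd}+1/(d\sqrt k)\big)\le1/2.\tag{10}$$
Since $\boldsymbol h^*_{D@k}$ is optimal under $Q$, the ratio is at most $(1+\beta')/(1-\beta')\le1+4\beta'$.

*The regret.* Let $\alpha_j$ and $\alpha_j^*$ be the discounts of label $j$ in $\boldsymbol h^*_{D@k}$ and $\boldsymbol h^*_{N@k}$, with value zero outside the top $k$. Put $D=\sum_j(\alpha_j^*-\alpha_j)y_j$ and $\gamma=-\mathbb ED\ge0$. The regret equals $\mathbb E_P[Df(S)]$.

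By Jensen's inequality, the expectation in (4) is at least $f(1+\mu)$. Hence $\boldsymbol h^*_{D@k}$ also sorts the numbers $\Delta_j^Q-f(1+\mu)\eta_j$. The rearrangement inequality gives $\mathbb E_Q[Df(S)]\le-\gamma f(1+\mu)$. As $\sqrt{\mathbb ED^2}\le\gamma+\sqrt{\operatorname{Var}D}$, (9) yields
$$\mathbb E_P[Df(S)]\le\beta f(1+\mu)\sqrt{\operatorname{Var}D}.$$
Let $s=\min(k,\lceil\mu\rceil)$. Then $f(1+\mu)\le1/W_s$ and
$$\operatorname{Var}D\le\sum_j(\alpha_j^2+\alpha_j^{*2})\eta_j\le2\sum_{r\le s}w_r^2 .$$
By (3), the regret is at most $C\beta/\sqrt s$. Whenever the indicator in $\beta$ equals 1, we have $s\ge k/2$. This gives the claimed bound. □

## B Upper bounds above $3k$

We prove the upper bounds of Theorem 2(b). In this appendix and the next, constants may depend on $\varepsilon$.

**Lemma 8.** *Let $P$ be $d'$-wise independent with $d'\ge(3+\varepsilon)k-1$, and let $k/2<\mu<2k$. Then $|P(S=j)-Q(S=j)|\le Ce^{-ck}$ for $0\le j<k$.*

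*Proof.* We may assume that $k$ is large. Suppose first that $\mu\ge(1+\varepsilon/4)k$. By Lemma 7 with $V=1$, (6) and Markov's inequality, both $P(S<k)$ and $Q(S<k)$ are at most $K(32e^2K\ell/(\varepsilon^2k))^{\ell/2}$. Take for $\ell$ an even integer close to a small constant times $\varepsilon^2k$.

Otherwise put $n=\lceil\mu\rceil$ and $a=k+\lceil\varepsilon k/4\rceil$, so that $a+2n\le d'$. Write $x^{\underline i}=x(x-1)\cdots(x-i+1)$, and let
$$p(x)=\sum_{i=0}^n\binom ni(-\mu)^{-i}x^{\underline i}$$
be the Charlier polynomial. For $Z\sim\mathrm{Poisson}(\mu)$, its orthogonality relation, recurrence and difference equation [6, §9.14] give
$$\mathbb Ep(Z)^2=\frac{n!}{\mu^n},\qquad \mathbb E[Zp(Z)^2]=(n+\mu)\frac{n!}{\mu^n},$$
$$\mu p(x+1)-(x+\mu-n)p(x)+xp(x-1)=0.\tag{11}$$

The polynomial $\omega(s)=s^{\underline a}\,p(s-a)^2$ has degree at most $d'$. It is nonnegative on the nonnegative integers and has a simple zero at $j$. On these integers,
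$$\Big|\frac{\omega(s)}{(s-j)\,\omega'(j)}-[\![s=j]\!]\Big|\le\frac{\omega(s)}{|\omega'(j)|},$$
where the first fraction is read as a polynomial. Consequently
$$|P(S=j)-Q(S=j)|\le2\,\mathbb E_Q\,\omega(S)/|\omega'(j)|.\tag{12}$$

For $s\ge1$, the Chernoff bound and Stirling's inequality give $Q(S=s)\le e^{-\mu}(e\mu/s)^s\le es\Pr(Z=s)$. Hence
$$\mathbb E_Q\,\omega(S)\le e\,\mathbb E[Z\omega(Z)]=e\mu^a\,\mathbb E[(Z+a)p(Z)^2]\le Ck\,\mu^{a-n}n!\,.$$

For the denominator in (12), put $q_b=p(-b)$. The definition of $p$ shows that $1=q_0\le q_1\le\cdots$. By (11),
$$bq_{b+1}=\mu q_{b-1}+(b+n-\mu)q_b\ge(\mu+b)q_{b-1}.$$
By induction, $(b-1)!\,q_bq_{b-1}\ge\prod_{i=1}^{b-1}(\mu+i)$. With $b=a-j>\varepsilon k/4$, we obtain
$$|\omega'(j)|=j!\,(b-1)!\,q_b^2\ge j!\,\mu^{b-1}\prod_{i=1}^{b-1}(1+i/\mu)\ge j!\,\mu^{b-1}e^{ck}.$$
So the right side of (12) is at most $Cke^{-ck}\mu^{j+1-n}n!/j!$. Since $\mu^j/j!$ is maximized at $j=n-1$, this is at most $Ckne^{-ck}$. □

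*Proof of the upper bounds in Theorem 2(b).* As before, we may assume that $d$ is large. Repeat the derivation of (10). If the indicator in $\beta$ vanishes for the distribution conditioned on $y_j=1$, the relative error in $\Delta_j$ is at most $Ce^{-cd}$.

Otherwise $d\le Ck$, and Lemma 8 applies to that distribution. Since $f$ is constant on $[k,\infty)$ and $1/k\le f\le1$, the relative error is at most $Ck^2e^{-ck}$, which is again at most $Ce^{-cd}$. Thus $\rho-1\le Ce^{-cd}$. Finally $R\le\rho-1$, because utilities are at most 1. □

## C Lower bounds

We prove the lower bounds of Theorem 2 for every marginal rule. Call a function of independent labels *admissible* if it takes values in $[-1,1]$ and is orthogonal to all polynomials of degree at most $d$.

**Lemma 9.** *Let $H$ be admissible under $Q$, and let $\sigma^+,\sigma^-$ be two rankings sorted by marginals. Put $D=DCG@k(\boldsymbol y,\sigma^+)-DCG@k(\boldsymbol y,\sigma^-)$ and suppose that $g=\frac12\mathbb E_Q[HDf(S)]\ge0$. Over $d$-wise independent distributions, every marginal rule has worst-case regret at least $g$ and worst-case ratio at least $1+g/U_Q^*$.*

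*Proof.* The distributions $P^\pm=(1\pm H)Q$ are $d$-wise independent and have the marginals of $Q$. The rule behaves identically on both, so the average of its two utilities is at most $U_Q^*$. By Theorem 1, the average of $U_{P^+}(\sigma^+)$ and $U_{P^-}(\sigma^-)$ is $U_Q^*+g$. □

### C.1 The exponential term

Let $t=0$ if $k>d$, and $t=k-2$ otherwise. Take $t$ labels with marginal 1. Take two labels $a,b$ and $d$ further labels, all with marginal $1/2$, and pad with labels of marginal 0. Let $Z$ be the sum of the $d$ further labels.

Let $\sigma^+$ and $\sigma^-$ be sorted by marginals and differ only in placing $(b,a)$ and $(a,b)$, respectively, at positions $t+1,t+2$. The function $H=\pm(y_b-y_a)(-1)^Z$ is admissible. With the right sign,
$$g=2^{-d-2}(w_{t+1}-w_{t+2})\Big|\sum_{i=0}^d(-1)^i\binom di f(t+1+i)\Big|.$$

If $k\le d$, the sum equals $f(k-1)-f(k)$. Both this and $w_{k-1}-w_k$ are at least $cd^{-3}$.

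If $k>d$, then $f=1/W$ at all points in the sum. The reciprocal of a positive function with a completely monotone derivative is completely monotone, and hence is the Laplace transform of a positive measure [4, §XIII.4]. This applies to $W$, so $1/W(1+i)=\mathbb E\zeta^i$ for a random variable $\zeta\in[0,1]$. The sum is then $\mathbb E(1-\zeta)^d\ge(1-1/W_2)^d$.

In both cases $g\ge ce^{-Cd}$. Since $U_Q^*\le1$, Lemma 9 gives all the exponential lower bounds.

### C.2 The polynomial term

Let $d\le(3-\varepsilon)k$. By Section C.1, we may assume that $k$ is large in terms of $\varepsilon$.

**Lemma 10.** *There is $\eta_0\in(0,\varepsilon/100]$, depending only on $\varepsilon$, such that the following holds for large $k$. Let $Z$ be the sum of $N$ independent labels with marginal $\eta\le\eta_0$, where $(1-\varepsilon/10)k\le N\eta\le k$. There is an integer $\ell$ with $c\sqrt{k/d}\le\ell\le\sqrt k$ such that, for every integer $a$ with $|a-N\eta|\le\sqrt k$, some admissible function $\phi$ of these labels satisfies $\phi\ge1/5$ whenever $|Z-a|<\ell$.*

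*Proof. Case $d\le k/400$.* Put $\theta=20\sqrt{d/k}\le1$ and $\ell=\lfloor1/\theta\rfloor$. Generate the labels by putting each into a set $\mathcal A$ independently with probability $2\eta$, tossing fair coins on $\mathcal A$, and setting the others to 0.

Fix $\mathcal A$ with $M=|\mathcal A|\ge k/2$. Expand $e^{i\theta Z}$ in parities on the uniform cube $\{0,1\}^{\mathcal A}$. Its projection on degrees at most $d$ has squared norm
$$\Pr\big(\mathrm{Bin}(M,\sin^2(\theta/2))\le d\big)\le2^de^{-M\sin^2(\theta/2)/2}\le2^de^{-10d}.$$
Every polynomial $p$ of degree at most $d$ on this cube satisfies $\|p\|_2\le e^d\|p\|_1$ [8, Theorem 9.22]. Hence
$$|\mathbb E[p\cos(\theta(Z-a))]|\le\|p\|_1/4 .$$
By the Hahn–Banach theorem, there is a function $r$ with $|r|\le1/4$ such that $\phi_{\mathcal A}=\frac45(\cos(\theta(Z-a))-r)$ is admissible on this cube. It is at least $1/5$ when $|Z-a|<\ell$.

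Put $\phi_{\mathcal A}=0$ for $|\mathcal A|<k/2$, and let $\phi$ be the conditional expectation of $\phi_{\mathcal A}$ given the labels. Then $\phi$ is admissible. The lower bound is preserved, because $|Z-a|<\ell$ forces $|\mathcal A|\ge Z\ge k/2$.

*Case $d>k/400$.* Take $\ell=1$. Note that $N>d$, and define
$$G(z)=(1-\eta+\eta z)^{N-d},\qquad\Phi_0(z)=\frac{z^a(2-z-1/z)^k}{\binom{2k}k},\qquad\Psi(z)=\Phi_0(z)\frac{G(1/z)}{G(z)}=\sum_{j\in\mathbb Z}\psi_jz^j .$$
The Laurent series converges for $1/2<|z|<2$. The coefficients of $\Phi_0$ have modulus at most 1, and that of $z^a$ equals 1.

We show that the coefficients $\psi_j$ with $j\le d$ are small. Let $z=e^{-\lambda+it}$ with $0<\lambda\le1/4$, and put $\mu'=(N-d)\eta\le k$. Then
$$|2-z-1/z|=2(\cosh\lambda-\cos t)\le4e^{\lambda^2-(1+\cos t)/2},$$
$$\ln\Big|\frac{G(1/z)}{G(z)}\Big|=\mu'\operatorname{Re}\int_{-\lambda}^{\lambda}\frac{e^{x-it}\,dx}{1+\eta(e^{x-it}-1)}\le2\lambda\mu'\cos t+C_0k\lambda(\lambda+\eta),$$
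with $C_0$ absolute. Since $2\lambda\mu'\le k/2$, the combined bound is largest at $\cos t=-1$. Thus
$$|z|^{-d}|\Psi(z)|\le(2k+1)\exp\big\{\lambda(d-a-2\mu')+(C_0+1)k\lambda(\lambda+\eta)\big\}.$$
For small $\eta_0$ and large $k$,
$$a+2\mu'\ge3N\eta-\sqrt k-6k\eta\ge d+\varepsilon k/2 .$$
This is where $d\le(3-\varepsilon)k$ is needed. Choose $\lambda$ and $\eta_0$ to be small multiples of $\varepsilon$. Then $|z|^{-d}|\Psi(z)|\le(2k+1)e^{-\lambda\varepsilon k/4}$, and Cauchy's estimate gives
$$\sum_{j\le d}|\psi_j|\le\frac{(2k+1)e^{-\lambda\varepsilon k/4}}{1-e^{-\lambda}}\le\frac14 .$$

Let $\Psi_+(z)=\sum_{j>d}\psi_jz^j$ and $\Phi(z)=\Psi_+(z)G(z)/G(1/z)=\sum_s\varphi_sz^s$. On the unit circle $|G(z)/G(1/z)|=1$, so $|\Phi-\Phi_0|\le1/4$ there. Hence the real coefficients $\varphi_s$ satisfy $|\varphi_s|\le5/4$ and $\varphi_a\ge3/4$.

The coefficient of $z^j$ in $\Phi(z)G(1/z)$ is $\mathbb E\,\varphi_{j+\mathrm{Bin}(N-d,\eta)}$. It vanishes for $j\le d$, because $\Phi(z)G(1/z)=\Psi_+(z)G(z)$. So $\varphi_Z$ has conditional mean zero given any $d$ labels, and $\phi=\frac45\varphi_Z$ has the required properties. □

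*Proof of the polynomial lower bounds.* Let $\eta\in\{\eta_0,1/k\}$. Under $Q$, take $m=\lfloor k/\eta\rfloor$ labels with marginal $\eta$, in three groups:

- $2k$ labels $a_1,\dots,a_k,b_1,\dots,b_k$;
- a buffer of $\lceil\varepsilon k/(20\eta)\rceil$ labels;
- the remaining $N$ labels, to which Lemma 10 applies.

Let $Z$ be the sum of the last group and $\tau=S-Z$. Take $\sigma^+=(b_1,\dots,b_k)$ and $\sigma^-=(a_1,\dots,a_k)$, so that $D=\sum_rw_r(y_{b_r}-y_{a_r})$.

For an integer $t\ge0$, let $\Lambda(t)\ge0$ be the maximum of $\mathbb E[\phi f(t+Z)]$ over admissible functions $\phi$ of the last group, and let $\phi_t$ attain it. Conditioning on the first two groups shows that $H=\operatorname{sgn}(D)\,\phi_\tau$ is admissible, and that in Lemma 9
$$g=\tfrac12\,\mathbb E\big[|D|\,\Lambda(\tau)\big].$$

We use the local limit theorem in the following form. For a binomial variable with variance $\Theta(k)$, all point probabilities are $O(k^{-1/2})$, and those within $O(\sqrt k)$ of the mean are $\Omega(k^{-1/2})$.

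Let $|k-t-N\eta|\le\sqrt k$, and take $\phi$ from Lemma 10 with $a=k-t$. We have $t\ge\varepsilon k/20-\sqrt k>\ell$. Since $-\phi$ is admissible too, taking a second difference in (2) gives
$$\Lambda(t+\ell)+2\Lambda(t)+\Lambda(t-\ell)\ge\sum_{j=2}^k\kappa_j\,\mathbb E\big[\phi\,(\ell-|t+Z-j|)_+\big].\tag{13}$$
Put $j_0=k-\lceil k^{2/3}\rceil$ and split the sum into three parts.

- The term $j=k$ is at least $c\kappa_k\ell^2/\sqrt k$. By (3), $\kappa_k\ge w_k/W_k^2\ge c/(kW_k)$.
- For $j_0<j<k$, each expectation has modulus at most $C\ell^2/\sqrt k$. By (2), these $\kappa_j$ sum to $\frac{w_{j_0+1}}{W_{j_0}W_{j_0+1}}-\frac{w_k}{W_{k-1}W_k}=o(\kappa_k)$.
- The terms $j\le j_0$ require $Z\le N\eta-k^{2/3}+2\sqrt k$. By the Chernoff bound, their total modulus is at most $\ell e^{-ck^{1/3}}$.

For large $k$, the right side of (13) is therefore at least $c/(W_kd\sqrt k)$. Summing over $t$ gives
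$$\sum_{t:\ |k-t-N\eta|\le2\sqrt k}\Lambda(t)\ge\frac c{W_k\,d}.\tag{14}$$

Next, $\mathbb ED^2=2\eta(1-\eta)\sum_rw_r^2$. By (3) and $k\eta\ge1$,
$$\mathbb ED^4\le3(\mathbb ED^2)^2+2\eta\sum_rw_r^4\le C(\mathbb ED^2)^2 .$$
The Paley–Zygmund and Chebyshev inequalities now give an event of probability at least $c$, determined by the first group, on which $|D|\ge cw_k\sqrt{k\eta}$ and the sum of that group is within $C\sqrt k$ of its mean.

Condition on any outcome in this event. Since $|\mathbb E\tau-(k-N\eta)|\le1$, the local limit theorem for the buffer shows that $\tau$ takes each value $t$ in (14) with probability at least $c/\sqrt k$. Hence, by (3),
$$g\ge c\,w_k\sqrt{k\eta}\cdot\frac1{W_kd\sqrt k}\ge\frac{c\sqrt\eta}{dk}.$$

For $\eta=\eta_0$, Lemma 9 gives regret at least $c/(dk)$. For $\eta=1/k$ we have $m=k^2$, and by symmetry and (1),
$$U_Q^*=\frac{W_k\,\mathbb E_Q[Sf(S)]}m\le\frac{\mathbb E_Q\max(S,k)}m\le\frac2k .$$
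Lemma 9 then gives a ratio of at least $1+c/(d\sqrt k)$. Together with Section C.1, this completes the proof of Theorem 2. □

## D Arbitrary distributions

**Theorem 5.** *$R(k,1)=1-\Theta(1/\log k)$.*

*Proof.* For the lower bound we may assume that $k$ is large. Let $L=\lfloor\log_2k\rfloor$. Take disjoint blocks of sizes $2^i$ for $L/2\le i<L$, and one more block of size $k$. Let $\boldsymbol y$ be the indicator of a uniformly random block. All marginals are equal, so $\boldsymbol h^*_{D@k}$ may list the last block and obtain utility $O(1/L)$. Listing the blocks by increasing size instead puts the block of size $2^i$ before position $2^{i+1}$. On that block, NDCG@k is at least $2^i/((i+1)W_{2^i})=1-O(1/i)$. Hence $U_P^*\ge1-O(1/L)$.

For the upper bound, let $u=U_P(\boldsymbol h^*_{D@k})$, and let $A$ be the set of labels in this ranking. Then $u\ge w_k\sum_{j\in A}\Delta_j$. Since $\Delta_i\ge\eta_i/W_k$ for all $i$, we also have $u\ge\eta_j$ for $j\notin A$.

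Let $\sigma=\boldsymbol h^*_{N@k}$, $s=\min(k,S)$ and $Y=f(S)\sum_{r\le s}w_ry_{\sigma(r)}$. As $w_r/W_r\le1/r$,
$$\mathbb EY\le\sum_{j\in A}\Delta_j+u\sum_{r\le k}\frac{w_r}{W_r}\le Cu\log k .$$
If $\mathbb EY\ge1/4$, then $u\ge c/\log k$ and we are done. Otherwise $P(Y\le1/2)\ge1/2$, and it suffices to show that $NDCG@k(\boldsymbol y,\sigma)\le1-c/\log k$ on this event.

If $s\in\{0,k\}$, then NDCG@k equals $Y$. Otherwise there are exactly $s$ positive labels, so
$$1-NDCG@k(\boldsymbol y,\sigma)\ge\frac1{W_s}\sum_{r\le s}(w_r-w_{s+1})(1-y_{\sigma(r)}).$$
Positions with $r+1\le\frac34(s+2)$ satisfy $w_r-w_{s+1}\ge cw_r/\log k$. The other positions $r\le s$ form a final segment of length at most $s/3$, so their discounts sum to at most $W_s/3$. Since $Y\le1/2$, the positions $r\le s$ with $y_{\sigma(r)}=0$ have total discount at least $W_s/2$. The right side is therefore at least $c/(6\log k)$. □
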